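\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Minimax Regret of Coordinated Long-Term and Short-Term Microgrid Dispatch from a Single Historical Scenario}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the minimax regret of non-anticipatory dispatch in an isolated microgrid with energy storage, measured against the optimal dispatch in hindsight. The guarantee of Qi, Baker, and Xu is of order at least $\max\{\sqrt{T(1+P_x)},T^{2/3}\}$, where $T$ is the horizon and $P_x$ the path length of the dispatch, and it uses polynomially many historical scenarios. We show that one scenario is enough and that $P_x$ can be removed. Consider a storage unit with capacity $H$ and per-period limit $b$, under weather that is arbitrarily seasonal and has memory $\tau$. If the hindsight-optimal state of charge (SoC) has expected throughput at most $Q$ and its mean makes at most $N$ deep swings, where $N\ge2$ and $Q\ge 2HN$, the minimax regret is of order $\min\{Q,\sqrt{\tau bQN}+\tau bQ/H\}$, with no logarithmic factor. For seasonal storage this is $\mathcal O(\sqrt{\tau T})$ even when $P_x$ grows linearly. The upper bound is additive over any number of coupled units, allows nonconvex device models, and keeps every SoC within its limits. It is attained by inserting the current period into a sparse random subsample of the scenario and solving a scaled-down dispatch problem. The lower bound holds even when the weather distribution is known.
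\end{abstract}

\section{Introduction}

An isolated microgrid must carry energy from windy or sunny months to lean ones without help from a main grid. Its operator has a diesel generator, a battery, and long-duration energy storage (LDES) such as hydrogen. Each hour the operator decides how much to store, with a record of past years but no usable forecast of the season ahead. A natural measure of a dispatch policy is its dynamic regret: its cost above that of the dispatch chosen with the whole year known in advance.

The difficulty is that the right SoC today depends on weather months away. Qi, Baker, and Xu~\cite{qi2025} learn an SoC reference from past years by kernel regression and track it by online convex optimization (OCO). With order $T^\alpha$ scenarios, their Theorem~1 states that the regret is
\begin{equation}\label{eq:source}
\mathcal O\big(T^\alpha(1+P_x)^{1-\kappa}+T^{1-\alpha}(1+P_x)^{\kappa}+T^{1-\alpha/2}\big),
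\end{equation}
where $\alpha\in(0,1)$, $\kappa\in[0,\alpha]$, and $P_x$ is the path length of the dispatch. No choice of exponents brings \eqref{eq:source} below $\sqrt{T(1+P_x)}$ or below $T^{2/3}$. Ordinary hourly fluctuations make $P_x$ proportional to $T$, and the bound is then at least linear. Its constants also depend on the storage capacity, so it does not say how the regret varies with duration.

This paper replaces \eqref{eq:source} by a bound that is tight in the capacity, the power limit, the use made of the storage, and the memory of the weather. Our contributions are as follows:
\begin{enumerate}
\item \textit{Single-Scenario Dispatch:} We give a policy that uses one historical year. It operates the nonconvex devices directly and never violates an SoC limit.
\item \textit{Regret Guarantee:} We bound its regret in terms of the throughput of each unit and the number of deep swings of its mean SoC. Neither $P_x$ nor $T$ appears in the bound, and there is no logarithmic factor.
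\item \textit{Matching Lower Bound:} We show that no policy improves on this rate, whatever number of scenarios it holds. With no scenario, the regret can be linear in the throughput.
\item \textit{Robustness:} We extend the guarantee to mixing weather, to a historical year with a different distribution, and to decisions made before the current data are seen.
\end{enumerate}

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:model} sets up the problem. Section~\ref{sec:main} presents the policy and its regret bound. Section~\ref{sec:case} studies a microgrid on which the bound is tight, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}

Reference-based dispatch guides short-term decisions by SoC trajectories that were optimal in past years~\cite{qi2024,qi2025}. The analysis of the short-term layer comes from OCO, where $\sqrt{T(1+P_x)}$ is the optimal dynamic regret~\cite{zhang2018}. OCO has since been extended to adversarial constraints~\cite{sinha2024} and to constraints with memory~\cite{abdullah2026}. Dynamic guarantees of this type require a slowly moving comparator. The hindsight-optimal dispatch follows the netload hour by hour and is not of that kind.

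Other studies model the storage dynamics directly. Lyapunov methods give long-run guarantees that improve with capacity~\cite{qin2016}. For one storage unit with decay and adversarial arrivals, $\sqrt T$ regret is attainable and optimal against the best fixed policy in a parametric class~\cite{asgari2026a,asgari2026b}. For trading with one unit under a fixed price distribution, the regret can be as low as logarithmic~\cite{stars2026}. These results do not give the regret against the hindsight optimum under unknown seasonal distributions.

The closest information model is online allocation with one sample from each of $T$ different distributions. Balseiro et al.~\cite{balseiro2023} obtain $\tilde{\mathcal O}(\sqrt T)$ regret for one budget, and Ghuge, Singla, and Wang~\cite{ghuge2025} obtain a $(1-\epsilon)$-approximation for many large budgets. Sharper rates hold under further structure~\cite{feng2026,xu2026}, and Faw, Singla, and Wang~\cite{faw2026} convert random-order algorithms into algorithms that use few samples. These allocation results constrain total consumption, and their single-sample guarantees assume independent requests. Storage is both filled and drained, has two limits in every period, and faces correlated weather. To our knowledge, its minimax regret in this setting was not known.

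Our policy and proofs borrow several ideas. Solving a scaled problem on a random subset that contains the current request, and implementing only that request's decision, is due to Kesselheim et al.~\cite{krtv2018}. Random splitting of a single sample appears in~\cite{ghuge2025}, and the stabilizing effect of averaging over subsamples is the subject of~\cite{soloff2024}. We thin the subsample by Mat\'ern's hard-core rule~\cite{matern1986}, and we use standard properties of two-sided reflection~\cite{harrison1985}. The step that joins them is a held-out representation of the subsampled solution. It turns the overfitting error into a sum that can be controlled in time order, under dependence and without a union bound over the SoC limits.

\section{Problem Formulation and Preliminaries}\label{sec:model}

\subsection{Oracle Multi-Period Economic Dispatch}

There are $T$ periods and $n$ storage units. In period $t$ the operator observes data $\xi_t$, such as the load $L_t$ and the available renewable power $R_t$. It then chooses a dispatch $x_t\in X(\xi_t)$ at cost $c(x_t;\xi_t)$. The set $X(\xi)$ contains all single-period constraints, including the power balance. It is nonempty and compact, and need not be convex. A dispatch $x$ changes the SoC of unit $i$ by $y_i(x)$, where $|y_i(x)|\le b_i$. We take $c$ and $y_i$ to be continuous in $x$, the data to lie in a standard Borel space, and all maps and selections to be measurable.

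The \textbf{oracle multi-period economic dispatch (OED)} is
\begin{subequations}\label{eq:oed}
\begin{align}
\min\ &\mathrm{Cost}(x)=\sum_{t=1}^Tc(x_t;\xi_t)+\sum_{i=1}^nG_i(\bar h_i-h_{i,T})_+\\
\text{s.t. }&x_t\in X(\xi_t),\quad h_{i,t}=h_{i,t-1}+y_i(x_t)\in[0,H_i],\label{eq:feas}
\end{align}
\end{subequations}
where $H_i$ is the usable capacity, $h_{i,0}\in[0,H_i]$ is the initial SoC, and $\bar h_i\in[0,H_i]$ is the contracted final SoC. A shortfall costs $G_i$ per unit. The duration of unit $i$ is $D_i=H_i/b_i$ periods. The microgrid of~\cite{qi2025} has $n=2$, with the nonconvex electrolyzer and fuel cell curves contained in $y_i$.

The operator holds one historical scenario $\xi'=(\xi'_1,\dots,\xi'_T)$ and does not know the distribution of $\xi=(\xi_1,\dots,\xi_T)$. We make two assumptions.

\textbf{(A1) Cancellation.} For every $x\in X(\xi_t)$ and unit $i$ there is $x'\in X(\xi_t)$ with $y_i(x')=0$, with $y_j(x')=y_j(x)$ for $j\ne i$, and with $c(x';\xi_t)\le c(x;\xi_t)+G_i|y_i(x)|$.

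\textbf{(A2) Finite memory.} The scenario $\xi'$ is an independent copy of $\xi$. For a known integer $\tau\ge1$, each $\xi_t$ is independent of the family $(\xi_s)_{|s-t|\ge\tau}$.

Assumption (A1) says that a unit can be idled at a bounded price, by shedding the load it served or spilling the power it absorbed. When one unit may feed another, it can be ensured by adding priced shortage and spill variables to the power balance. In (A2) the laws of the $\xi_t$ may change arbitrarily with $t$. The case $\tau=1$ is independence, and $\tau=T$ allows any distribution of the year.

A \emph{comparator} $x^\star$ is any dispatch satisfying \eqref{eq:feas}, chosen with knowledge of all of $\xi$. This includes the OED optimum, and the optimum with a hard contract and no slack variables. For a policy $x$, set
\[
\mathrm{Regret}=\E\,\mathrm{Cost}(x)-\E\,\mathrm{Cost}(x^\star).
\]
Two features of the comparator enter our bounds. Its \emph{throughput} is $Q_i=\sum_t\E|y_i(x^\star_t)|$. Its \emph{swing count} $N_i$ is the largest number of time intervals with disjoint interiors over each of which the mean SoC $\E h^\star_{i,t}$ changes by more than $H_i/2$. We always have $Q_i\le b_iT$ and $N_i\le2Q_i/H_i$. A unit that fills and drains once a year has a bounded swing count, however large its hourly throughput.

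\subsection{Convex Reformulation}

We convexify each period by allowing a probability measure $\mu$ on $X(\xi_t)$, called a \emph{mixture}. For a function $\psi$ of the dispatch, $\psi(\mu)$ denotes its mean under $\mu$. Every dispatch drawn from a mixture is physically realizable.

We express the SoC limits through a \emph{repair distance}. For $y\in\mathbb R^T$ and a scale $r\ge0$, define
\begin{equation}\label{eq:phi}
\Phi_i(y,r)=\min_g\ \sum_{t=1}^T|y_t-g_t+g_{t-1}|+(r\bar h_i-g_T)_+,
\end{equation}
where $g$ ranges over paths with $g_0=rh_{i,0}$ and $0\le g_t\le rH_i$. This is the least adjustment that fits the increments $y$ into a copy of unit $i$ scaled by $r$, with any shortfall included. Adding and scaling paths gives, for $a\ge0$,
\begin{equation}\label{eq:sub}
\begin{aligned}
\Phi_i(y+y',r+r')&\le\Phi_i(y,r)+\Phi_i(y',r'),\\
\Phi_i(ay,ar)&=a\Phi_i(y,r).
\end{aligned}
\end{equation}
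In particular $\Phi_i$ is convex.

\subsection{Single-Period Dispatch with Cancellation}

Suppose that proposals $\tilde x_t\in X(\xi_t)$ arrive online. The \emph{cancellation rule} uses (A1) to idle each unit $i$ with $h_{i,t-1}+y_i(\tilde x_t)\notin[0,H_i]$, and implements the resulting dispatch $x_t$. Then \eqref{eq:feas} always holds. Write $\tilde y_i=(y_i(\tilde x_t))_{t\le T}$.

\begin{prop}\label{prop:cancel}\textbf{Cost of Feasibility.}
If $2b_i\le w_i\le H_i$ and $\varepsilon_i=w_i/H_i$ for all $i$, the cancellation rule gives
\[
\mathrm{Cost}(x)\le\sum_tc(\tilde x_t;\xi_t)+\sum_iG_i\big[\Phi_i(\tilde y_i,1-\varepsilon_i)+w_i\big].
\]
\end{prop}
\begin{proof}
Fix a unit and drop its index. Let $g$ attain $\Phi(\tilde y,1-\varepsilon)$, and put $g'=g+w/2$, so that $g'_t\in[b,H-b]$. Let $a_t=|\tilde y_t|$ if the unit is cancelled in period $t$, and $a_t=0$ otherwise. A cancelled charge has $h_{t-1}>H-b\ge g'_t$, and a cancelled discharge has $h_{t-1}<b\le g'_t$. In all cases,
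\begin{align*}
|h_t-g'_t|+a_t&=|h_{t-1}+\tilde y_t-g'_t|\\
&\le|h_{t-1}-g'_{t-1}|+|\tilde y_t-g_t+g_{t-1}|.
\end{align*}
Moreover $|h_0-g'_0|\le w/2$ and
\[
(\bar h-h_T)_+\le|h_T-g'_T|+((1-\varepsilon)\bar h-g_T)_++w/2.
\]
Summing gives $\sum_ta_t+(\bar h-h_T)_+\le\Phi(\tilde y,1-\varepsilon)+w$. Now apply (A1).
\end{proof}

\section{Dispatch Framework and Regret Analysis}\label{sec:main}

The framework has a long-term layer, which turns the scenario into a proposal for the current period, and a short-term layer, which makes that proposal feasible. Its parameters are a set $\mathcal U$ of operated units and a capacity margin $w_i$ for each $i\in\mathcal U$. The other units stay idle: we restrict $X(\xi_t)$ to dispatches with $y_i=0$ for $i\notin\mathcal U$.

\subsection{Online Reference Learning by Resampling}

\textbf{Step 1: Sparse Subsampling.} Let $I_t=\{s\in\mathbb Z:|s-t|<\tau\}$. For a set $\Gamma\subset\mathbb Z$, let
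\[
A(\Gamma)=\{s\in\{1,\dots,T\}:\Gamma\cap I_s=\{s\}\}
\]
be its isolated points within the horizon. In period $t$, form $\Gamma_t$ by including each integer outside $I_t$ independently with probability $1/(2\tau)$. The working set is $A_t=A(\Gamma_t)\cup\{t\}$. Attach the observed data $\xi_t$ to period $t$, and the historical data $\xi'_s$ to every other $s\in A_t$.

\textbf{Step 2: Scaled Dispatch.} Define
\begin{equation}\label{eq:param}
\begin{gathered}
\pi=\Big(1-\frac1{2\tau}\Big)^{2\tau-1}\ge\frac1e,\qquad q=\frac{\pi}{2\tau-1}\ge\frac1{2e\tau},\\
\varepsilon_i=\frac{w_i}{H_i},\qquad\rho_i=1-3\varepsilon_i,\qquad\lambda_i=\frac{30G_i\tau b_i}{w_i},
\end{gathered}
\end{equation}
and let $f(x;\xi_t)=c(x;\xi_t)+\sum_{i\in\mathcal U}\lambda_i|y_i(x)|$. The added charge on throughput pays for the fluctuations that throughput creates. For a set $A$ with data $(\zeta_s)_{s\in A}$, the \textbf{resampled economic dispatch (RED)} is
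\begin{equation}\label{eq:red}
J(A,\zeta)=\min_{\mu}\ \sum_{s\in A}f(\mu_s;\zeta_s)+\sum_{i\in\mathcal U}G_i\Phi_i(z_i,q\rho_i),
\end{equation}
where $\mu_s$ is a mixture on $X(\zeta_s)$, and $z_{i,s}$ equals $y_i(\mu_s)$ on $A$ and zero elsewhere. We fix one solution $\mu(A,\zeta)$ for each input. Ties may be broken arbitrarily, provided that the rule depends only on $(A,\zeta)$ and not on which period is current.

\textbf{Step 3: Proposal.} Solve RED on $A_t$ and draw $\tilde x_t$ from the mixture it assigns to period $t$.

RED is convex and involves about $qT\le T/(2\tau)$ periods. It is a linear program when the costs and efficiency curves are piecewise linear.

\subsection{Online Dispatch Optimization}

The short-term layer applies the cancellation rule to $\tilde x_t$. The whole procedure is Algorithm~\ref{alg}.

The policy works because period $t$ can be viewed in two ways. It is a member of a random subsample, so its decision is part of a plan that fits the scaled storage. It is also a held-out point, at least $\tau$ periods from all the others, so its data are independent of the rest of the problem. The first view controls the cost and the average SoC. The second prevents the plan from overfitting the scenario. The isolation rule in Step~1 gives the two views the same distribution.

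\begin{algorithm}[t]
\caption{Single-Scenario Coordinated Dispatch}\label{alg}
\KwIn{Scenario $\xi'$, memory $\tau$, units $\mathcal U$, margins $w_i$.}
\KwOut{Dispatch decisions $x_t$.}
Set the parameters by \eqref{eq:param}\;
\For{$t=1$ \KwTo $T$}{
Observe $\xi_t$ and draw a fresh working set $A_t$\;
Solve \eqref{eq:red} with $\xi_t$ at $t$ and $\xi'$ on $A_t\setminus\{t\}$\;
Draw $\tilde x_t$ from the mixture for period $t$\;
Idle each unit that would leave $[0,H_i]$ and implement the result $x_t$\;
}
\end{algorithm}

\subsection{Theoretical Analysis on Dynamic Regret Bound}

\begin{theorem}\label{thm:upper}\textbf{Dynamic Regret Bound from One Scenario.}
Assume (A1) and (A2), and let $2\tau b_i\le w_i\le H_i/8$ for $i\in\mathcal U$. Algorithm~\ref{alg} always satisfies \eqref{eq:feas}, and for every comparator,
\begin{equation}\label{eq:upper}
\begin{aligned}
\mathrm{Regret}\le{}&\sum_{i\in\mathcal U}G_i\Big[\frac{96\,\tau b_iQ_i}{w_i}+(4N_i+13)w_i\Big]\\
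&+2\sum_{i\notin\mathcal U}G_iQ_i.
\end{aligned}
\end{equation}
\end{theorem}

The first term in the bracket is the cost of fluctuations that the margin fails to absorb. The second is the capacity given up on each deep swing. The proof is in Appendix~\ref{app:upper}.

\begin{corollary}\label{cor:rates}\textbf{Choice of Margins.} Assume (A1) and (A2).

(i) Operate the units with $D_i\ge576\tau$, using $w_i=3\sqrt{\tau b_iH_i}$. This requires no knowledge of the comparator, and
\begin{equation}\label{eq:free}
\mathrm{Regret}\le56\sum_iG_i(Q_i+H_i)\min\big\{1,\sqrt{\tau/D_i}\big\}.
\end{equation}

(ii) Suppose that $Q_i\le\bar Q_i$ and $N_i\le\bar N_i$, with $\bar N_i\ge1$ and $\bar Q_i\ge H_i\bar N_i$. Operate the units with $D_i\ge16\tau$, using $w_i=\min\{(\tau b_i\bar Q_i/\bar N_i)^{1/2},H_i/8\}$. Then $\mathrm{Regret}=\mathcal O(\sum_iG_i\mathcal R_i)$ with an absolute constant, where
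\begin{equation}\label{eq:rate}
\mathcal R_i=\min\Big\{\bar Q_i,\ \sqrt{\tau b_i\bar Q_i\bar N_i}+\frac{\tau b_i\bar Q_i}{H_i}\Big\}.
\end{equation}
\end{corollary}

To compare with \eqref{eq:source}, we read $P_x$ as the expected path length of the comparator, as is usual for dynamic regret. The SoCs are among the decision variables in~\cite{qi2025}, so $\sum_iQ_i=\mathcal O(1+P_x)$.

If the capacities are fixed, as the bounded diameter in~\cite{qi2025} requires, \eqref{eq:free} gives $\mathcal O(1+P_x)$ with no assumption on the weather. This is never above the order of \eqref{eq:source}. That case is elementary, and the substance of \eqref{eq:free} is the further factor $\sqrt{\tau/D_i}$.

For seasonal storage the gain is larger. If $N_i=\mathcal O(1)$, $T\ge4\tau$, and $D_i\ge8\sqrt{\tau T}$, then the margin $w_i=b_i\sqrt{\tau T}$ makes the contribution of unit $i$ to \eqref{eq:upper} at most $\mathcal O(G_ib_i\sqrt{\tau T})$. This holds even when $P_x$ is proportional to $T$, where \eqref{eq:source} is linear.

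\begin{corollary}\label{cor:robust}\textbf{Robustness.} Let $0\le c\le\bar c$.

(i) Replace (A2) by the following. The sequences $\xi$ and $\xi'$ are independent. The laws of $(\xi_t,(\xi_s)_{s\le t-\tau})$ and of $(\xi'_t,(\xi'_s)_{|s-t|\ge\tau})$ each change by at most $\beta_t$ in total variation when the first entry is replaced by an independent copy of $\xi_t$. Then \eqref{eq:upper} holds with the additional term $(2\bar c+64\sum_iG_ib_i)\sum_t\beta_t$.

(ii) Suppose that $c$ depends only on $x$, as in the microgrid of~\cite{qi2025}. Implementing $x_{t-1}$ in period $t$ requires no knowledge of $\xi_t$, respects all SoC limits, and adds at most $\bar c+\sum_iG_ib_i$ to the regret. In that microgrid, the power imbalance summed over any interval is at most the peak load in absolute value. The limits on load shedding and renewable use are exceeded by at most $|L_t-L_{t-1}|$ and $|R_t-R_{t-1}|$.
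\end{corollary}

Part (i) covers a shift between the two years. It also covers weather for which $\beta_t$ decays geometrically in $\tau$, by taking $\tau$ of order $\log T$. Part (ii) is the ``0-lookahead'' pattern of~\cite{qi2025}, whose Theorem~1 does not bound constraint violations. Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Analytical Case Study}\label{sec:case}

We test the tightness of Theorem~\ref{thm:upper} on a microgrid with one lossless storage unit of capacity $H$ and power limit $b$. The unit starts empty and has no contract. A diesel generator supplies up to $2b$ at price $G/2$, and shed load costs $G$. Assumption (A1) holds. Only the load and the renewable power vary, and they take four values:
\begin{center}
\begin{tabular}{lccc}
\hline
Period & $(L_t,R_t)$ & Range of $y$ & Least cost\\
\hline
Trading & $(b,0)$ & $[-b,b]$ & $G(b+y)/2$\\
Deficit & $(3b,0)$ & $[-b,b]$ & $Gb+G(b+y)$\\
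Surplus & $(0,b)$ & $[0,b]$ & $0$\\
Empty & $(0,0)$ & $[0,b]$ & $Gy/2$\\
\hline
\end{tabular}
\end{center}

\subsection{Analysis on the Worst-Case Regret}

\begin{theorem}\label{thm:lower}\textbf{Matching Lower Bound.}
There is an absolute constant $c_0>0$ with the following property. Let $D=H/b\ge4$, $\tau\ge1$, and $\bar N\ge2$ be integers, and let $2H\bar N\le\bar Q\le bT$. There is a distribution of the year that satisfies (A2) and has a hindsight-optimal dispatch with $Q\le\bar Q$ and $N\le\bar N$, on which every non-anticipatory policy obeying \eqref{eq:feas} has
\[
\mathrm{Regret}\ge c_0G\min\Big\{\bar Q,\ \sqrt{\tau b\bar Q\bar N}+\frac{\tau b\bar Q}{H}\Big\}.
\]
The policy may be randomized and may know the distribution.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together with Corollary~\ref{cor:rates}(ii), it shows that \eqref{eq:rate} is the minimax rate. The restriction on $\bar Q$ is mild, since $HN/2\le Q\le bT$ for every dispatch. Independent copies of the microgrid on separate buses show that the sum over units is also necessary.

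\subsection{Analysis on the Value of Scenarios and Duration}

\subsubsection{Number of scenarios}
Theorem~\ref{thm:lower} allows the policy to know the distribution, so further scenarios cannot improve the worst-case order. One scenario is needed, however. For $\tau=D$ the theorem gives regret of order $G\bar Q$ on average over finitely many years. A policy with no scenario therefore has such regret on one of these years, although a deterministic year satisfies (A2) with $\tau=1$.

\subsubsection{Memory of the weather}
Take $\tau=D$, $T=4D$, $\bar N=2$, and $\bar Q=bT$. The regret is then $\Omega(GbT)$ for any number of scenarios. The instance has a bounded number of possible years, each with a bounded number of changes in netload. The last term of \eqref{eq:source} comes from letting the regression error of the hindsight-optimal SoC vanish as scenarios are added. This example shows that such a term cannot hold uniformly in the duration without some restriction on the weather, such as (A2).

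\subsubsection{Duration}
A unit with $D\le\tau$ can force regret proportional to its throughput. The term that \eqref{eq:upper} assigns to a short-duration battery is therefore unavoidable against this benchmark.

\section{Conclusion and Discussion}\label{sec:concl}

One historical scenario suffices to reach the minimax regret against the hindsight-optimal dispatch. The rate is set by the throughput, the deep swings of the mean SoC, and the memory of the weather. It is attained for coupled nonconvex units with all SoC limits enforced.

The result has limits. Its constants are too large to be numerically informative for a system like the one in~\cite{qi2025}, and we report no simulations. The policy needs an upper bound on the memory, and the rate \eqref{eq:rate} needs bounds on the throughput and the swing count. Leaving short-duration units idle is optimal only in worst-case order and is not operating advice. For decisions made before the current data are seen, we treat only time-invariant costs. Adapting to unknown memory and swing count remains open.

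\appendix

\subsection{Proof of Two Bounds on the Repair Distance}\label{app:lemmas}

We fix a unit and drop its index.

\begin{lemma}\label{lem:noise}
Let $r>0$, let $\sigma\ge1$ be an integer, and let $(\mathcal F_t)_{t\in\mathbb Z}$ be a filtration. Let $d_1,\dots,d_T$ be adapted, with $d_t=0$ for $t\le0$ and $\sum_{s=t-\sigma+1}^t|d_s|\le B$ for all $t$. Then
\[
\E\Phi(d,r)\le\frac{5rH}4+\frac{2B}{rH}\sum_t\E|d_t|+\sum_t\E\big|\E[d_t|\mathcal F_{t-\sigma}]\big|.
\]
\end{lemma}
\begin{proof}
Put $a=rH/2$ and $g_0=rh_0$. Let $g_t$ be the projection of $g_{t-1}+d_t$ onto $[0,2a]$, and let $u_t=|g_{t-1}+d_t-g_t|$. Then $\Phi(d,r)\le2a+\sum_tu_t$.

Write $v_t=g_t-a$, with $v_t=v_0$ for $t<0$. If $u_t>0$, then $|v_t|=a$ and $|v_{t-1}+d_t|=a+u_t$. Also $|v_{t-1}-v_{t-\sigma}|\le B-|d_t|$. Hence
\[
v_t^2+2au_t\le(v_{t-1}+d_t)^2\le v_{t-1}^2+2v_{t-\sigma}d_t+2B|d_t|.
\]
Since $v_{t-\sigma}$ is $\mathcal F_{t-\sigma}$-measurable and $|v_{t-\sigma}|\le a$, we have $\E v_{t-\sigma}d_t\le a\,\E|\E[d_t|\mathcal F_{t-\sigma}]|$. Sum over $t$, use $v_0^2\le a^2$, and divide by $2a$.
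\end{proof}

\begin{lemma}\label{lem:squeeze}
Let $p_t=\E h^\star_t$ and $\bar y_t=p_t-p_{t-1}$. For $1/2\le r\le1$,
\[
\Phi(\bar y,r)\le\E(\bar h-h^\star_T)_++(1-r)H(N+2).
\]
\end{lemma}
\begin{proof}
Let $g_0=rh_0$, let $g_t$ be the projection of $g_{t-1}+\bar y_t$ onto $[0,rH]$, and put $o_t=p_t-g_t$. The sum in \eqref{eq:phi} is the total variation of $o$. The sequence $o$ increases only when $g_t=rH$, and then $o_t\le(1-r)H$. It decreases only when $g_t=0$, and then $o_t\ge0$. Since $o_0=(1-r)h_0$, it stays in $[0,(1-r)H]$.

Group the changes of $o$ into maximal runs of the same sign. Each run contributes at most $(1-r)H$. Let $t_1$ be the last change of an increasing run and $t_2$ the first change of the next run. Then $p_{t_1}-p_{t_2}=rH+o_{t_1}-o_{t_2}>H/2$. The same holds with the signs reversed after a decreasing run, so there are at most $N+1$ runs.

Finally, $(r\bar h-g_T)_+\le(\bar h-p_T)_++o_T$, and $(\bar h-p_T)_+\le\E(\bar h-h^\star_T)_+$ by Jensen's inequality.
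\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Feasibility follows from the cancellation rule. To bound the regret, first use (A1) to idle every unit $i\notin\mathcal U$ in the comparator. This raises its expected operating cost by at most $G_iQ_i$ and its expected shortfall cost by at most $G_iQ_i$. It does not change the increments of the other units. The idle units now have the same shortfall under the policy and the comparator, so we may assume that $\mathcal U$ contains all units.

The rest of the proof has four parts: (1) the resampling identities, (2) the overfitting error, (3) the online fluctuation, and (4) the optimality gap of RED.

\textbf{(1) Resampling Identities.} Let $\Gamma$ contain each integer independently with probability $1/(2\tau)$, independently of everything else. Put
\[
A=A(\Gamma),\qquad O=\{t\in\{1,\dots,T\}:\Gamma\cap I_t=\emptyset\}.
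\]
Then $\Prob(t\in O)=\pi$ and $\Prob(t\in A)=q$. The set $\Gamma_t$ of the algorithm has the law of $\Gamma$ given $t\in O$.

Both events $\{t\in O\}$ and $\{t\in A\}$ leave $\Gamma\setminus I_t$ unconditioned. Adding $t$ to a set that misses $I_t$ makes $t$ isolated and does not affect whether any other point is isolated. Therefore
\begin{equation}\label{eq:palm}
\mathrm{law}\big(A\,\big|\,t\in A\big)=\mathrm{law}\big(A\cup\{t\}\,\big|\,t\in O\big).
\end{equation}

Let $\psi$ be one of $f$, $y_i$, and $|y_i|$. For $t\in O$, solve RED on $A\cup\{t\}$ with data $\xi'$ on $A$ and data $v$ at $t$. Let $\psi_t(v)$ be the mean of $\psi$ under the resulting mixture for period $t$. Let $\bar\psi_t$ be the average of $\psi_t(v)$ when $v$ has the law of $\xi_t$. Thus $\bar\psi_t$ is a function of $\Gamma$ and $(\xi'_s)_{s\in A}$. Set both quantities to zero for $t\notin O$.

Write $\mu=\mu(A,\xi')$ for the solution on purely historical data, and $\E'$ for expectation given $\xi'$. The definition of the algorithm and \eqref{eq:palm} give, respectively,
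\begin{subequations}\label{eq:ids}
\begin{align}
\E'\psi(\tilde x_t)&=\pi^{-1}\E'\bar\psi_t,\label{eq:id1}\\
q^{-1}\E'[\one_{t\in A}\psi(\mu_t)]&=\pi^{-1}\E'\psi_t(\xi'_t).\label{eq:id2}
\end{align}
\end{subequations}

Let $\mathcal F_t$ be generated by $\Gamma$ and the values $\xi'_s$ with $s\in A$ or $s\le t$. If $t\in O$, every index $s$ that enters $\mathcal F_{t-\tau}$ satisfies $|s-t|\ge\tau$. By (A2),
\begin{equation}\label{eq:heldout}
\E[\psi_t(\xi'_t)\,|\,\mathcal F_{t-\tau}]=\bar\psi_t.
\end{equation}
Taking expectations in \eqref{eq:ids} with $\psi=f$ yields
\begin{equation}\label{eq:samecost}
\sum_t\E f(\tilde x_t;\xi_t)=q^{-1}\E\sum_{t\in A}f(\mu_t;\xi'_t).
\end{equation}

Now fix a unit and drop its index. Let $z_t=\one_{t\in A}y(\mu_t)$ and $M=\sum_t\E|\tilde y_t|$. With $\psi=y$, define
\[
d^{(1)}_t=\pi^{-1}\big(\bar\psi_t-\psi_t(\xi'_t)\big),\qquad d^{(2)}_t=\tilde y_t-\E'\tilde y_t.
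\]
By \eqref{eq:ids}, $\tilde y=q^{-1}\E'z+\E'd^{(1)}+d^{(2)}$. Since $1-\varepsilon=\rho+2\varepsilon$, property \eqref{eq:sub} and Jensen's inequality give
\begin{equation}\label{eq:decomp}
\begin{aligned}
\E\Phi(\tilde y,1-\varepsilon)\le{}&q^{-1}\E\Phi(z,q\rho)\\
&+\underbrace{\E\Phi(d^{(1)},\varepsilon)}_{\text{overfitting}}+\underbrace{\E\Phi(d^{(2)},\varepsilon)}_{\text{online fluctuation}}.
\end{aligned}
\end{equation}

\textbf{(2) Overfitting Error.} The sequence $d^{(1)}$ is adapted to $(\mathcal F_t)$, and $\E[d^{(1)}_t|\mathcal F_{t-\tau}]=0$ by \eqref{eq:heldout}. We have $|d^{(1)}_t|\le2eb$. Equations \eqref{eq:id1} and \eqref{eq:heldout} with $\psi=|y|$ give $\sum_t\E|d^{(1)}_t|\le2M$. Lemma~\ref{lem:noise} with $\sigma=\tau$ and $B=2e\tau b$ gives
\begin{equation}\label{eq:d1}
\E\Phi(d^{(1)},\varepsilon)\le\tfrac54w+8e\,\tau bM/w.
\end{equation}

\textbf{(3) Online Fluctuation.} The proposal $\tilde x_t$ depends only on $\xi'$, $\xi_t$, and fresh randomness. It does not depend on the SoC. Use the filtration generated by $\xi'$ and by the live data and randomness up to time $t$. By (A2), $d^{(2)}_t$ has mean zero given this filtration at time $t-\tau$. Also $|d^{(2)}_t|\le2b$ and $\sum_t\E|d^{(2)}_t|\le2M$. Lemma~\ref{lem:noise} with $\sigma=\tau$ and $B=2\tau b$ gives
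\begin{equation}\label{eq:d2}
\E\Phi(d^{(2)},\varepsilon)\le\tfrac54w+8\,\tau bM/w.
\end{equation}

Since $8(1+e)<30$, the two terms containing $M$, multiplied by $G$, total at most $\lambda M$. This is the expected throughput charge contained in $f$. Proposition~\ref{prop:cancel} and \eqref{eq:samecost}--\eqref{eq:d2} therefore give
\begin{equation}\label{eq:tored}
\E\,\mathrm{Cost}(x)\le q^{-1}\E J(A,\xi')+\tfrac72\sum_iG_iw_i.
\end{equation}

\textbf{(4) Optimality Gap of RED.} Let $\nu_t(v)$ be the conditional law of $x^\star_t$ given $\xi_t=v$, chosen to be a mixture on $X(v)$ for every $v$. The mixtures $\nu_t(\xi'_t)$, $t\in A$, are feasible for RED. Since $\xi'_t$ has the law of $\xi_t$ and is independent of $A$,
\begin{equation}\label{eq:compcost}
q^{-1}\E\sum_{t\in A}f(\nu_t(\xi'_t);\xi'_t)=\sum_t\E c(x^\star_t;\xi_t)+\sum_i\lambda_iQ_i.
\end{equation}

Fix a unit again. Put $z^\circ_t=\one_{t\in A}\,y(\nu_t(\xi'_t))$ and $d^{(3)}=z^\circ-q\bar y$, with $\bar y$ as in Lemma~\ref{lem:squeeze}. Then $\E d^{(3)}_t=0$, and by \eqref{eq:sub},
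\begin{equation}\label{eq:split}
q^{-1}\Phi(z^\circ,q\rho)\le\Phi(\bar y,1-4\varepsilon)+q^{-1}\Phi(d^{(3)},q\varepsilon).
\end{equation}
Because $\varepsilon\le1/8$, Lemma~\ref{lem:squeeze} bounds the first term by $\E(\bar h-h^\star_T)_++4w(N+2)$.

For the second term, $d^{(3)}_t$ is a function of $\Gamma\cap I_t$ and $\xi'_t$. Use the filtration generated by $\Gamma\cap(-\infty,t+\tau-1]$ and $(\xi'_s)_{s\le t}$, and take $\sigma=2\tau-1$. Then $d^{(3)}_t$ is independent of this filtration at time $t-\sigma$. Any $\sigma$ consecutive periods contain at most two points of $A$, and $\sigma q\le1$, so we may take $B=3b$. Also $\sum_t\E|d^{(3)}_t|\le2qQ$. Lemma~\ref{lem:noise} and $1/q\le2e\tau$ give
\begin{equation}\label{eq:d3}
q^{-1}\E\Phi(d^{(3)},q\varepsilon)\le\tfrac54w+\frac{12bQ}{qw}\le\tfrac54w+\frac{66\,\tau bQ}{w}.
\end{equation}

Substituting \eqref{eq:compcost}--\eqref{eq:d3} into \eqref{eq:tored}, the regret is at most
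\[
\sum_iG_i\Big[\frac{(30+66)\tau b_iQ_i}{w_i}+\Big(4N_i+8+\frac54+\frac72\Big)w_i\Big].
\]
Adding the cost of the idle units proves \eqref{eq:upper}. \hfill$\square$

\subsection{Proof of Corollaries~\ref{cor:rates} and~\ref{cor:robust}}\label{app:cor}

\textbf{(1) Corollary~\ref{cor:rates}(i).} If $D\ge576\tau$, the margin is admissible. Using $N\le2Q/H$, the bracket in \eqref{eq:upper} is at most $(56Q+39H)\sqrt{\tau/D}$. Otherwise $2Q\le48Q\min\{1,\sqrt{\tau/D}\}$.

\textbf{(2) Corollary~\ref{cor:rates}(ii).} If $D<16\tau$, then $2\bar Q\le32\mathcal R$. Otherwise $(\tau b\bar Q/\bar N)^{1/2}\ge\sqrt{\tau bH}\ge4\tau b$ and $H/8\ge2\tau b$, so the margin is admissible. The bracket is then at most
\[
113\sqrt{\tau b\bar Q\bar N}+768\,\tau b\bar Q/H.
\]
In this case the second entry of the minimum in \eqref{eq:rate} is at most $\bar Q(\sqrt{\tau/D}+\tau/D)<\bar Q$, so it equals $\mathcal R$.

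\textbf{(3) Corollary~\ref{cor:robust}(i).} The identities \eqref{eq:ids} do not use (A2). The replacement in the hypothesis changes the mean of a function with range of length $\Lambda$ by at most $\beta_t\Lambda$. We apply this at each use of (A2), noting that $w_i\ge2\tau b_i$ gives $\lambda_ib_i\le15G_ib_i$.
\begin{itemize}
\item Each of \eqref{eq:samecost} and \eqref{eq:compcost} acquires an error of at most $(\bar c+15\sum_iG_ib_i)\sum_t\beta_t$.
\item The last term of Lemma~\ref{lem:noise} no longer vanishes. Its $t$-th summand is the mean of $d_t$ times an $\mathcal F_{t-\sigma}$-measurable sign. It is therefore at most $4b\beta_t$ for $d^{(1)}$ and $d^{(2)}$, and at most $4qb\beta_t$ for $d^{(3)}$. Here we use that the weight $\pi^{-1}\one_{t\in O}$ has mean one. Together these add $12b\sum_t\beta_t$ to \eqref{eq:d1}, \eqref{eq:d2}, and \eqref{eq:d3}.
\item The bounds on $\sum_t\E|d^{(1)}_t|$ and $\sum_t\E|d^{(3)}_t|$ grow by $b\sum_t\beta_t$ and $qb\sum_t\beta_t$. This adds at most $2eb\sum_t\beta_t$ to \eqref{eq:d1} and $6eb\sum_t\beta_t$ to \eqref{eq:d3}.
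\end{itemize}
The claim follows from $30+12+8e<64$.

\textbf{(4) Corollary~\ref{cor:robust}(ii).} In period $1$, use a dispatch with all units idle that is feasible for some nominal data $\xi_0$. The SoC paths are those of Algorithm~\ref{alg}, delayed by one period. The operating cost grows by at most $\bar c$, and each shortfall by at most $b_i$. Since $x_{t-1}\in X(\xi_{t-1})$, the imbalance in period $t$ is $L_{t-1}-L_t$, which telescopes. The other two limits hold with $L_{t-1}$ and $R_{t-1}$ in place of $L_t$ and $R_t$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Scale so that $b=1$ and $G=2$, which makes $H=D$. We construct two distributions from three kinds of phases.
\begin{itemize}
\item A \emph{trading phase} has $H$ trading periods. Any SoC can be reached during it, at cost $H$ plus the change in SoC.
\item A \emph{draining phase} has $H$ deficit periods. It costs $4H$ plus twice the change in SoC.
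\item A \emph{random phase} has $k$ blocks of $u\le\tau$ periods. Independently, each block is all surplus or all deficit with probability $1/2$.
\end{itemize}
Assumption (A2) holds. The phases will occupy at most $\bar Q\le T$ periods, and the remaining periods are empty. The hindsight optimum is idle in those periods, so its throughput is at most $\bar Q$.

\textbf{(1) Operation in a Random Phase.} Let $Z_t$ be the number of surplus periods minus the number of deficit periods among the first $t$ periods of the phase, with $Z_0=0$. Let $U_t$ be the running sum of $1+y$ over deficit periods, and $V_t$ the running sum of $1-y$ over surplus periods. Both are nondecreasing. From an initial SoC $s$,
\[
h_t=s+Z_t+U_t-V_t\in[0,H].
\]
Write $U$ and $V$ for the final values. The phase costs $2U$ plus a term that depends only on the data.

The greedy operation charges and discharges as much as possible. Its $U^\circ_t$ increases only when $h^\circ_t=0$, and its $V^\circ_t$ only when $h^\circ_t=H$. Any operation from the same $s$ has $U_t\ge U^\circ_t$ and $V_t\ge V^\circ_t$. To see this by induction, use
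\[
(U_t-U^\circ_t)-(V_t-V^\circ_t)=h_t-h^\circ_t.
\]
If $U^\circ$ increases at $t$, then $V^\circ$ does not and $h_t-h^\circ_t\ge0$, so both inequalities persist. The case where $V^\circ$ increases is symmetric. Write $U^\circ(s)$ and $V^\circ(s)$ for the final greedy values.

\textbf{(2) Instance without Deep Swings.} Take $u\le H$ and $k=\lceil64H^2/u^2\rceil$. The year has $K$ cycles, each a trading phase followed by a random phase, and then a last trading phase. Let $s_j$ be the SoC at the start of the $j$-th random phase.

Add the phase costs and substitute the SoC equation. Up to a term depending only on the data, every dispatch costs at least
\[
\sum_jF_j(s_j),\qquad F_j=U_j^\circ+V_j^\circ.
\]
In hindsight, $\sum_j\min F_j$ is attained by trading to a minimizer in each cycle, operating greedily, and emptying the unit at the end.

The function $F_j$ is continuous and piecewise linear. Its slope at almost every $s$ is $-1$ if $s+Z$ first leaves $[0,H]$ at the bottom, $+1$ if it first leaves at the top, and $0$ if it never leaves. Indeed, greedy paths from nearby starting points merge at the first exit. The slope is nondecreasing in $s$, so
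\[
F_j(s)-\min F_j=\int_0^s(F_j')_++\int_s^H(-F_j')_+.
\]
For a non-anticipatory policy, $s_j$ is independent of $F_j$. The expected regret of a cycle is thus at least
\[
\int_0^H\min\{\Prob(F_j'(s)=1),\Prob(F_j'(s)=-1)\}\,ds.
\]

Let $s\in[H/4,3H/4]$, and continue the walk block by block until it exits. It stops in $[-u,H+u]$. By optional stopping, each side has probability at least $1/8$, and the expected number of blocks is at most $4H^2/u^2$. By Markov's inequality, more than $k$ blocks are needed with probability at most $1/16$. The integrand is therefore at least $1/16$ for these $s$, and
\begin{equation}\label{eq:low1}
\mathrm{Regret}\ge KH/32.
\end{equation}

Let the hindsight optimum choose the midpoint of the minimizers of $F_j$ and trade at a constant rate. Reversing all blocks replaces $h_t$ by $H-h_t$ in the random phases, so the mean SoC there is $H/2$. The mean SoC stays in $[0,H/2]$ throughout the year, and $N=0$.

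\textbf{(3) Instance with Deep Swings.} Take $u\sqrt k\le H/4$. The year has $K$ cycles, each a trading, a random, and a draining phase. Let $a_j$ be the SoC at the start of cycle $j$, with $a_1=0$ and $a_{K+1}$ the SoC after the last cycle. Up to a term depending only on the data, cycle $j$ costs at least $2V_j-s_j+2a_{j+1}-a_j$. Every dispatch therefore costs at least
\[
\sum_jF_j(s_j),\qquad F_j(s)=2V_j^\circ(s)-s.
\]
In hindsight, $\sum_j\min F_j$ is attained by trading to a minimizer at a constant rate, operating greedily, and draining fully.

Let $Y=\max_tZ_t$, and let $\mathcal E$ be the event $\max_tZ_t-\min_tZ_t\le H$. By Kolmogorov's inequality, $\Prob(\mathcal E)\ge1-4ku^2/H^2\ge3/4$. We always have $V^\circ(s)\ge(s+Y-H)_+$, and on $\mathcal E$ we have $V^\circ(H-Y)=0$. On $\mathcal E$, therefore, $H-Y$ is the unique minimizer of $F_j$, and
\[
F_j(s)-\min F_j\ge|s-(H-Y)|.
\]

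For a simple random walk $W$ of $k$ steps, the reflection principle~\cite[Ch.~III]{feller1968} gives
\[
\Prob(\max W=m)=\Prob(W_k=m)+\Prob(W_k=m+1),\quad m\ge0.
\]
Hence the integer variable $Y/u$ has atoms of mass at most $p=\min\{1/2,k^{-1/2}\}$, and $\E Y\le u\,\E|W_k|\le u\sqrt k$. For every fixed $s$,
\begin{align*}
\E\big[\one_{\mathcal E}|s-H+Y|\big]&\ge u\int_0^\infty\big(\tfrac34-p(2\theta+1)\big)_+d\theta\\
&=\frac{u(3/4-p)^2}{4p}\ge\frac{u\sqrt k}{64}.
\end{align*}
Since $s_j$ is independent of the $j$-th random phase,
\begin{equation}\label{eq:low2}
\mathrm{Regret}\ge Ku\sqrt k/64.
\end{equation}

By symmetry $\E[\one_{\mathcal E}Z_t]=0$. The mean hindsight SoC in a random phase is therefore at least $\E[\one_{\mathcal E}(H-Y+Z_t)]\ge3H/4-u\sqrt k\ge H/2$. It is monotone in each of the other $2K$ phases, so it passes between $[0,H/2)$ and $[H/2,H]$ at most $2K$ times. Every deep swing contains such a passage, and so $N\le2K$.

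\textbf{(4) Choice of Parameters.} Put $\tau_0=\min\{\tau,H\}$, $K_0=\lfloor\bar N/2\rfloor\ge\bar N/3$, and
\[
\Delta_1=\tau_0\bar Q/H,\qquad\Delta_2=\sqrt{\tau_0\bar QK_0}=\sqrt{\Delta_1K_0H}.
\]
The minimum in Theorem~\ref{thm:lower} is at most $\Delta_1+\sqrt3\,\Delta_2$. It suffices to obtain regret $\Omega(\max\{\Delta_1,\Delta_2\})$.

If $\Delta_1\ge67K_0H$, then $\Delta_2\le\Delta_1$. Use the first instance with $u=\tau_0$ and $K=\lfloor\Delta_1/(67H)\rfloor\ge1$. A cycle has at most $66H^2/\tau_0$ periods, so the phases occupy at most $67KH^2/\tau_0\le\bar Q$ periods. By \eqref{eq:low1}, the regret is $\Omega(\Delta_1)$.

Otherwise $\Delta_1\le\sqrt{67}\,\Delta_2$ and $\Delta_2\le\sqrt{67}\,K_0H$. Use the second instance with $K=K_0$, $u=\min\{\tau,\lfloor H/4\rfloor\}\ge\tau_0/8$, and
\[
k=\Big\lfloor\min\Big\{\frac{\bar Q}{2Ku},\frac{H^2}{16u^2}\Big\}\Big\rfloor.
\]
Since $\bar Q\ge4KH$, we have $k\ge1$ and $K(2H+ku)\le\bar Q$. Also $u\sqrt k\le H/4$ and $N\le2K\le\bar N$. By \eqref{eq:low2}, the regret is $\Omega(\min\{\Delta_2,K_0H\})=\Omega(\Delta_2)$. \hfill$\square$

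\end{document}
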